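# Low-Rank Tensors That Look Generic: Limits of Over-parameterized Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterization makes tensor decomposition tractable: an order-$l$ tensor of rank $r$ can be decomposed efficiently into $O(r^{l-1})$ components. Known NP-hardness results do not even exclude an algorithm that uses $2r$. We show that a polynomial blow-up is necessary, even for noiseless integer inputs, under a standard cryptographic assumption. From any pseudorandom generator in $\mathsf{NC}^0$ with polynomial stretch, and for any $\zeta>0$, we construct $d$-dimensional tensors of some constant order $l$ whose rank is at most $d^{l-2+\zeta}$. No efficient test distinguishes them from tensors with independent entries, which have rank $\Omega(d^{l-1})$. Hence tensor rank is hard to approximate within a polynomial factor over every field, and low-rank tensors have no efficiently computable equations. A stronger assumption on expander-based generators gives polynomial hardness at order three, and shows that nearly $r^{3/2}$ components are needed at large orders. The construction also gives an unconditional lower bound, superlinear in $r$, on the degree of equations for tensors of rank $r$.

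## 1 Introduction

A common way to make a non-convex problem tractable is to fit more components than the target has. Tensor decomposition is a clean setting in which to ask how many more are needed. Given a symmetric tensor $T^*\in(\mathbb R^d)^{\otimes l}$ of rank $r$, one looks for

$$T=\sum_{i=1}^m c_iu_i^{\otimes l}\qquad\text{with}\qquad \|T-T^*\|_F\le\epsilon\|T^*\|_F. \tag{1}$$

Wang, Wu, Lee, Ma and Ge (2020) showed that lazy training needs $m=\Omega(d^{l-1})$, whereas a variant of gradient descent succeeds with $m=O(r^{2.5l}\epsilon^{-5}\log(d/\epsilon))$. Linear algebra gives an exact decomposition with $m=O(r^{l-1})$.

Both upper bounds are polynomially larger than $r$. We ask whether every efficient algorithm must pay such a price. Computing the rank is NP-hard, but the known reductions only exclude approximation factors below $1.001$.

Our main contribution is a construction of low-rank tensors that look generic. Each is a sum of few outer products of nonnegative integer vectors. Its entries are polynomially bounded and contain no noise. Yet an efficient observer cannot tell it from a tensor with independent entries, whose rank is within a constant factor of the maximum. The table lists the consequences, up to an arbitrarily small loss in each exponent.

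| Pseudorandom generator assumed | Order | Rank that looks generic | Hard approximation factor | Components needed |
|---|---|---|---|---|
| any in $\mathsf{NC}^0$ with polynomial stretch | large constant $l$ | $d^{l-2}$ | $d$ | $r^{(l-1)/(l-2)}$ |
| locality 3 over a finite alphabet, stretch exponent near $3/2$ | 4 | $d^{8/3}$ | $d^{1/3}$ | $r^{9/8}$ |
| expander-based | 3 | $d^{9/5}$ | $d^{1/5}$ | $r^{10/9}$ |
| expander-based | $l\ge4$ | $d^{2l/3}$ | $d^{l/3-1}$ | $r^{3(l-1)/(2l)}$ |

The last column applies to exact decomposition, and to (1) at an inverse-polynomial accuracy. It covers every polynomial-time algorithm, whatever its parameterization, initialization or regularizer. These bounds are conditional, and they do not match the upper exponent $l-1$.

### 1.1 Related work

**Over-parameterized tensor decomposition.** After Wang et al. (2020), Arvanitakis, Srinivas and Vijayaraghavan (2025) analyzed alternating least squares with $O(r^2)$ components at order three. For random tensors, polynomial-time recovery of the true components is believed to stop at $r\approx d^{l/2}$. Wein (2023) proved a matching low-degree lower bound, and Jha, Mazzali and Xu (2026) pass this threshold in subexponential time. Hardness of recovery does not by itself exclude a different, slightly longer decomposition.

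**Hardness of tensor rank.** Computing the rank is NP-hard (Håstad, 1990; Hillar and Lim, 2013). Swernofsky (2018), Bläser et al. (2018) and Song, Woodruff and Zhong (2019) proved hardness of approximation within constants slightly above one. We obtain polynomial factors, from a cryptographic assumption.

**Barriers to rank lower bounds.** Razborov and Rudich (1997) used pseudorandomness to exclude efficiently checkable circuit lower bounds. Forbes, Shpilka and Volk (2017) and Grochow et al. (2017) formulated the algebraic analogue. Efremenko et al. (2018) showed unconditionally that matrix-rank methods stop at $O(d^{\lfloor l/2\rfloor})$. Our barrier starts at a larger rank but applies to all efficient methods. Equations for rank $r$ have degree at least $r+1$ (Landsberg and Manivel, 2004), and equations of polynomial degree exist (Kumar and Volk, 2021).

**Local generators.** Generators in $\mathsf{NC}^0$ with polynomial stretch grew out of Goldreich (2000). They are used in secure computation (Ishai et al., 2008) and obfuscation (Jain, Lin and Sahai, 2021). Lin and Tessaro (2017) introduced larger seed alphabets. Barak et al. (2018) gave a candidate of locality three for every stretch exponent below $3/2$. Closest in spirit to our work, Oliveira, Santhanam and Tell (2019) related expander-based generators to natural proofs against weak Boolean circuits.

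**Ideas that we use.** Our tiling adapts the convexity argument of Behrend (1946), in the spirit of the induced matchings of Ruzsa and Szemerédi (1978) and Alon, Moitra and Sudakov (2012). Similar quadratic weights appear in the tensor degenerations of Strassen (1987). Hiding a small integer under a much larger random one is the standard noise flooding of cryptography. Our random hash is a form of tabulation hashing, whose expansion was studied by Thorup (2013).

## 2 Notations

The order $l\ge3$ is a constant, and $[d]=\{0,\dots,d-1\}$. The notation $O(\cdot)$ hides factors that depend only on quantities declared constant.

**Tensor notations.** A *cell* is an index $x\in[d]^l$, and its *vertices* are the $l$ pairs $(i,x_i)$. A *box* is a product set $Q=Q_1\times\dots\times Q_l$. For a set of cells $H$, the tensor $Z|_H$ agrees with $Z$ on $H$ and is zero elsewhere. Restricting an outer product to a box gives an outer product.

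The *rank* of a tensor is the least number of outer products that sum to it. The *symmetric rank* allows only terms $cu^{\otimes l}$. The *border rank*, over $\mathbb R$ or $\mathbb C$, also allows limits.

**Tests.** A *test* is a family of Boolean circuits of size $\mathrm{poly}(d)$. Its *advantage* between two distributions is the absolute difference of its acceptance probabilities. A random bit string is *pseudorandom* if every test has advantage $d^{-\omega(1)}$ between it and a uniform string. Lower bounds against tests also hold against randomized polynomial-time algorithms.

## 3 Problem setup and challenges

A decomposition algorithm receives an integer symmetric tensor $T^*$, a bound $r$ on its symmetric rank, and an accuracy $\epsilon$. It runs in time polynomial in the input length and $1/\epsilon$. With probability at least $2/3$, it must output rational $c_i,u_i$ satisfying (1).

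Our hardness results all go through the following property.

**Definition 1.** An exponent $\alpha$ is *hidden at order $l$* if for every constant $a\ge1$ there are a constant $b$ and random tensors $T,U\in\{0,\dots,d^b\}^{[d]^l}$ such that, for large $d$:

1. $T$ is always a sum of at most $d^\alpha$ outer products of nonnegative integer vectors.
2. The entries of $U$ are independent, and $U_x$ is uniform on $[2^{j(x)}]$ for some $2^{j(x)}\ge d^a$.
3. Every test has advantage at most $d^{-a}$ between $T$ and $U$.

### 3.1 Challenge 0: explicit tensors of high rank are not known

A reduction with a large gap must produce tensors of provably high rank. Known lower bounds for explicit tensors exceed what flattenings can certify by only a constant factor. We therefore use random tensors, for which counting suffices.

**Lemma 1.** *There is $c=c(l)>0$ with the following property. Let $U$ be as in Definition 1, and fix a field. With probability $1-2^{-\Omega(d^l)}$, the rank of $U$ over that field exceeds $cd^{l-1}$, and every real tensor of rank at most $cd^{l-1}$ differs from $U$ by at least $1/2$ in some entry.*

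The proof is in Appendix A.

### 3.2 Challenge 1: noise destroys low rank

Planted problems usually hide a low-rank signal under independent noise. The resulting tensor has high rank. An algorithm for exactly low-rank inputs need not work on it, and may use exact linear algebra or arithmetic modulo primes. So the noise must itself come from low-rank terms. We obtain it from local generators. Each of their output bits reads a constant number of seed symbols, much as an entry of an outer product reads one number from each factor.

### 3.3 Challenge 2: a low-rank term reveals too many entries

A local generator is secure only when it is evaluated on a sparse set of index tuples. A low-rank term evaluates it on a whole box, and the unwanted entries reveal the seed. Setting them to zero would raise the rank by a polynomial factor. We instead arrange that every unwanted entry lands on a cell where another term has placed a much larger pseudorandom number. The difficulty is to make this arrangement acyclic while using few terms.

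## 4 Construction and main results

We use two assumptions, separately.

**Assumption 1 (locality $k$, stretch exponent $s>1$).** There are a finite alphabet $\Sigma$ and maps $G_M:\Sigma^M\to\{0,1\}^{\lceil M^s\rceil}$ in which each output bit depends on at most $k$ input symbols. On a uniform input, the output is pseudorandom against circuits of size $\mathrm{poly}(M)$.

For $\Sigma=\{0,1\}$, this is a generator in $\mathsf{NC}^0$ with polynomial stretch. Composing such a generator with itself $j$ times gives locality $k^j$ and stretch exponent $s^j$.

Call $H\subseteq[d]^l$ a *$(\gamma,\beta)$-expander* if every set of $t\le d^\gamma$ cells of $H$ covers at least $\beta lt$ vertices.

**Assumption 2 (order $l$, expansion $\beta\in(1/2,1)$).** There are a finite alphabet $\Sigma$ and a predicate $P:\Sigma^l\to\{0,1\}$ with the following property. For every $\gamma>0$ and every sequence of $(\gamma,\beta)$-expanders $H\subseteq[d]^l$, the string
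$$\big(P(\sigma_1(x_1),\dots,\sigma_l(x_l))\big)_{x\in H}$$
is pseudorandom when the maps $\sigma_i:[d]\to\Sigma$ are uniform and independent.

Assumption 2 is a large-alphabet form of the expander assumption of Applebaum and Raykov (2016). It is less established than Assumption 1, particularly because we take $\beta$ below the customary value $0.9$. As partial evidence, $\beta>1/2$ forces every small set of cells to have a vertex that is covered once. So if $P$ is a balanced function of a group product, any $d^\gamma$ outputs are exactly independent. We use the assumption only for the pruned random hypergraphs of Appendix B.4.

The construction starts from an *additive hash*
$$B(x)=B_1(x_1)+\dots+B_l(x_l),\qquad B_i:[d]\to\{-C,\dots,C\}^n,$$
where $C$ is a constant. The nonempty level sets of $B$ are its *classes*.

**Definition 2.** An additive hash, together with a set $X$ of exceptional cells, is *secure* if each class $E$ has a random tensor $Z_E\in\{0,1\}^{[d]^l}$ such that:

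1. $Z_E$ is always a sum of $O(1)$ outer products of $0/1$ vectors.
2. The entries of $Z_E$ on $E\setminus X$ are pseudorandom, for every choice of one class for each $d$.

Nothing is required of the other entries of $Z_E$. Lemma 2 below cuts the classes into *tiles*, and gives each tile $H$ a box $Q_H\supseteq H$ and a *level* $h(H)$. Exceptional cells are tiles of their own.

> **Algorithm 1: Sampling a low-rank tensor that looks generic**
>
> **Input:** a secure hash, its tiles, and a word length $L=O(\log d)$.
>
> 1. Set $T\leftarrow0$.
> 2. For each tile $H$ and each $j=0,\dots,Lh(H)-1$:
>    - If $H$ is an exceptional cell, let $Z$ be a fresh fair bit on that cell.
>    - Otherwise let $Z$ be a fresh copy of $Z_E$, where $E$ is the class containing $H$.
>    - Set $T\leftarrow T+2^jZ|_{Q_H}$.
>
> **Output:** $T$.

**Theorem 1.** *Under Assumption 1, for every $l\ge\max(3,k+1)$, every $\alpha>l-2+1/s$ is hidden at order $l$.*

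**Theorem 2.** *Let $\beta\ge2/3$, or let $l=3$ and $\beta\ge3/5$. Under Assumption 2, every $\alpha>\beta l$ is hidden at order $l$.*

The next theorem converts these exponents into the bounds of Section 1.

**Theorem 3.** *Suppose $\alpha<l-1$ is hidden at order $l$.*

1. *Over every field, no polynomial-time algorithm approximates the rank of order-$l$, dimension-$d$ integer tensors within a factor $o(d^{l-1-\alpha})$, even if the entries are polynomially bounded. The same holds for border rank over $\mathbb R$ and $\mathbb C$, and for symmetric rank in characteristic zero.*
2. *For every $\mu<(l-1)/\alpha$ there is $\delta>0$ such that no decomposition algorithm achieves $m\le r^\mu\epsilon^{-\delta}$. This remains true if the dimension is promised to exceed any fixed power of $r$.*
3. *No arithmetic circuits of polynomial size, with integer constants of polynomial bit length, compute nonzero polynomials of polynomial degree that vanish on all tensors of rank at most $d^\alpha$.*

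Against equations of low degree, the construction needs no assumption.

**Theorem 4.** *Fix $0<\zeta<1$, let $d$ be large, and let $r\ge d^{1+\zeta}$. Every nonzero polynomial that vanishes on all complex $d\times d\times d$ tensors of rank at most $r$ has degree at least $r\,d^{\zeta/50}$.*

The exponent $1$ in the condition on $r$ cannot be lowered: for $r<d$, minors of a flattening are equations of degree $r+1$.

## 5 Summary of our techniques

Theorems 1 and 2 follow from the four lemmas in this section. Full proofs are in Appendix B.

### 5.1 An acyclic tiling

The first lemma resolves Challenge 2 for every additive hash.

**Lemma 2.** *Fix $\eta>0$, and let the constant $C$ be large enough in terms of $l$ and $\eta$. For every additive hash and every $X\subseteq[d]^l$, the cells can be partitioned into $|X|+O(C^{(1+\eta)n})$ tiles. Each tile $H$ has a box $Q_H\supseteq H$ and a level $1\le h(H)\le l^2C^2+2$, such that:*

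1. *$H$ is either one cell of $X$, or a subset of $E\setminus X$ for a class $E$.*
2. *Every cell of $Q_H\setminus H$ lies in a tile of strictly higher level.*

The level of a cell is essentially $\|B(x)\|^2$. For the class $B(x)=v$, we choose boxes on which $\langle v,B(x)\rangle=\|v\|^2$. On such a box, $B$ takes values in the hyperplane tangent to the sphere at $v$. Every other point of that hyperplane is farther from the origin than $v$. Because $B$ is additive, few boxes are needed for each class.

### 5.2 Flooding from the highest level down

**Lemma 3.** *If there are secure hashes whose tilings from Lemma 2 have $O(d^{\alpha'})$ tiles, then every $\alpha>\alpha'$ is hidden.*

A tile of the highest level has no unwanted entries, so its values can be replaced by truly random ones. These values hide the much smaller unwanted entries of the next level, which can then be replaced in turn.

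### 5.3 Secure hashes with few classes

It remains to find secure hashes with far fewer than $d^{l-1}$ classes.

**Lemma 4.** *Under the hypotheses of Theorem 1, for every constant $C\ge2$ there is a secure hash with $X=\emptyset$ and $C^n=O(d^{l-2+1/s})$.*

The access pattern of an arbitrary generator is not a level set of an additive hash. We make it one by devoting the last mode to the name $e$ of an output bit. The condition that mode $i$ holds the $i$-th address read by $e$ is then additive. The other modes also carry a copy number, so that many independent seeds share the last mode. One class then holds up to $d^{2-1/s}$ pseudorandom bits at constant rank.

**Lemma 5.** *Under the hypotheses of Theorem 2, for every $\zeta>0$ and every large enough constant $C$ there is a secure hash with $C^n=O(d^{\beta l+\zeta})$ and $|X|\le d^{\beta l+\zeta}$.*

Here the $B_i$ are random, and $X$ meets every small set that fails to expand. Theorems 1 and 2 follow by taking $\eta$ and $\zeta$ small.

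## 6 Conclusion

If local generators with polynomial stretch exist, then polynomial over-parameterization is necessary for decomposing noiseless tensors, and tensor rank is hard to approximate within a polynomial factor. Three questions are left open here. Our lower exponents stay below $3/2$, while the spectral upper exponent is $l-1$. At order three we need Assumption 2. Finally, Theorem 3 concerns high accuracy, so it does not constrain bounds with a large polynomial dependence on $1/\epsilon$, such as that of Wang et al. (2020).

## A Lower Bounds from a Hidden Exponent

**Proof of Lemma 1.** Put $D=d^l$. Write $U=U^0+\xi$, where $\xi\in\{0,1\}^D$ lists the lowest bits of the entries. Conditionally on $U^0$, the vector $\xi$ is uniform.

Let $m=\lfloor cd^{l-1}\rfloor$, and consider the $D$ polynomials
$$f_x=\sum_{j=1}^m\prod_{i=1}^l u_{j,i}(x_i)-U^0_x .$$
They have degree $l$ in $p=lmd\le lcD$ variables.

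If $U$ has rank at most $m$ over the field, then $\xi$ is a zero pattern of $(f_x)$. If a real tensor of rank at most $m$ differs from $U$ by less than $1/2$ in every entry, then $2\xi-1$ is a sign pattern of $(f_x-1/2)$. By Lemma 7, each event holds for at most
$$(4elD/p)^p\le(4e/c)^{lcD}$$
values of $\xi$. For small $c$ this is at most $2^{D/2}$. ∎

**Proof of Theorem 3.** Take $T,U$ and $b$ from Definition 1, with $a=1$ in parts 1 and 2.

We first describe how to symmetrize. Split $\mathbb R^{ld}$ into $l$ blocks. For a tensor $Y$, place $Y$ in block $(1,\dots,l)$ and sum over all permutations of the modes. Call the result $S(Y)$. Its block $(1,\dots,l)$ is still $Y$. If $v_i$ is viewed as a vector in block $i$, then
$$S(v_1\otimes\dots\otimes v_l)=2^{-l}\sum_{\tau\in\{\pm1\}^l}\Big(\prod_i\tau_i\Big)\Big(\sum_i\tau_iv_i\Big)^{\otimes l}.$$
So in characteristic zero, the symmetric rank of $S(Y)$ lies between $\operatorname{rank}Y$ and $2^l\operatorname{rank}Y$.

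*Part 1.* The tensor $T$ has rank at most $d^\alpha$ over every field. By Lemma 1, $U$ has rank $\Omega(d^{l-1})$ with high probability. The same holds for its real and complex border rank, because the real part of a complex outer product has real rank at most $2^l$. An approximation algorithm, applied to $Y$ or to $S(Y)$, would therefore distinguish $T$ from $U$ with constant advantage.

*Part 2.* Set $r=2^l\lceil d^\alpha\rceil$ and $\epsilon=d^{-b-l}$. Choose $\delta>0$ with $\alpha\mu+\delta(b+l)<l-1$, so that $r^\mu\epsilon^{-\delta}=o(d^{l-1})$.

Given $Y$, run the algorithm on $S(Y)$ up to its time bound. Accept if it returns at most $r^\mu\epsilon^{-\delta}$ components that satisfy (1). This test accepts $T$ with probability at least $2/3$.

For large $d$ we have $\epsilon\|S(Y)\|_F<1/2$. So if the test accepts $U$, then block $(1,\dots,l)$ of the output has rank $o(d^{l-1})$ and is entrywise closer than $1/2$ to $U$. By Lemma 1 this has probability $o(1)$, contradicting Definition 1. Padding $S(Y)$ with zeros makes the dimension any fixed power of $r$ and keeps the test efficient.

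*Part 3.* Let $f$ be such a polynomial, and choose $a$ with $\deg f\le d^{a-1}$. Then $f(T)=0$ always, while $f(U)\ne0$ with probability at least $1-1/d$ by Lemma 8. The same lemma gives an efficient test for $f(Y)=0$. This contradicts Definition 1. ∎

## B Detailed Proofs of Theorems 1 and 2

### B.1 The tiling

**Proof of Lemma 2.** Call a nonzero $z\in\mathbb Z^n$ *short* if $\|z\|^2\le n$. The number of short vectors is at most
$$\sum_{z\in\mathbb Z^n}e^{n-\|z\|^2}=\Big(e\sum_{j\in\mathbb Z}e^{-j^2}\Big)^n<5^n .$$
There is $w\in\{0,\dots,5^n\}^n$ with $\langle w,z\rangle\ne0$ for every short $z$. To find it, choose $w_1,w_2,\dots$ in order. A short vector whose last nonzero coordinate is the $j$-th forbids at most one value of $w_j$.

For a value $v$ of $B$ and a vertex $(i,u)$, define the label
$$\lambda_{v,i}(u)=\big(\langle v,B_i(u)\rangle,\ \langle w,B_i(u)\rangle\big).$$
For a cell $x\notin X$ with $B(x)=v$, define its box, tile and level by
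$$Q_H=\prod_{i=1}^l\{u:\lambda_{v,i}(u)=\lambda_{v,i}(x_i)\},\qquad H=\{y\in Q_H\setminus X:B(y)=v\},\qquad h(H)=1+\Big\lfloor\frac{\|v\|^2}{n}\Big\rfloor .$$
Two cells outside $X$ share a tile exactly when they have the same hash value and the same $l$ labels. So these tiles partition the complement of $X$. Since $\|v\|^2\le nl^2C^2$, their levels are at most $l^2C^2+1$. Make each cell of $X$ a tile of level $l^2C^2+2$ that is equal to its own box. This gives property 1.

For property 2, let $y\in Q_H\setminus H$. If $y\in X$, its level is higher. Otherwise $z=B(y)-v$ is nonzero. Summing the equalities $\lambda_{v,i}(y_i)=\lambda_{v,i}(x_i)$ over $i$ gives
$$\langle v,z\rangle=0,\qquad\langle w,z\rangle=0 .$$
By the second equality, $z$ is not short. By the first,
$$\|B(y)\|^2=\|v\|^2+\|z\|^2>\|v\|^2+n .$$
So $y$ has level at least $h(H)+1$.

Finally, $B$ takes at most $(3lC)^n$ values. For each value and each mode there are at most $(2nlC^2+1)(2nC5^n+1)$ labels. The number of tiles outside $X$ is therefore $O\big(n^{2l}(3l5^lC)^n\big)$. This is $O(C^{(1+\eta)n})$ once $C^\eta>3l5^l$. ∎

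### B.2 The hybrid argument

**Proof of Lemma 3.** Fix $a$, let $L=\lceil(2l+a+1)\log_2d\rceil$, and put $R=2^L$. Let $T$ be the output of Algorithm 1. Let $U$ have independent entries, uniform on $[R^{h(H)}]$ in each tile $H$.

Levels are bounded by a constant. So $T$ and $U$ have polynomially bounded entries, and each tile contributes $O(\log d)$ outer products of nonnegative integer vectors. This gives conditions 1 and 2 of Definition 1.

List the tiles as $H_1,\dots,H_J$ in order of non-increasing level, where $J\le d^l$. Let $W_j$ be the total contribution of $H_j$ to $T$. The $W_j$ are independent. Each is supported on $Q_{H_j}$ and has entries in $[R^{h(H_j)}]$. Take $U$ independent of them, and define
$$Y_j=\sum_{i\le j}U|_{H_i}+\sum_{i>j}W_i,\qquad Y_j'=\sum_{i<j}U|_{H_i}+W_j|_{H_j}+\sum_{i>j}W_i .$$
Then $Y_0=T$ and $Y_J=U$.

*From $Y_{j-1}$ to $Y_j'$.* These differ by the entries of $W_j$ on $Q_{H_j}\setminus H_j$. By Lemma 2, each such cell lies in a tile $H_i$ with $h(H_i)>h(H_j)$, and hence with $i<j$.

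Condition on all the tensors $W_i$. Each such cell then holds an independent variable that is uniform on an interval of length $R^{h(H_i)}$. The two hybrids differ by shifting it by less than $R^{h(H_i)-1}$, which changes its law by at most $1/R$ in total variation. So $Y_{j-1}$ and $Y_j'$ are at total variation distance at most $d^l/R$.

*From $Y_j'$ to $Y_j$.* Here $W_j|_{H_j}$ is replaced by $U|_{H_j}$. All other summands are independent of both, so they can be fixed inside the test.

The binary digits of $W_j$ on $H_j$ form $Lh(H_j)$ independent bit strings. Each is pseudorandom by Definition 2, or exactly uniform if $H_j$ is exceptional. Replacing them one at a time by uniform strings produces $U|_{H_j}$.

There are polynomially many such replacements in total. If their advantages summed to an inverse polynomial for infinitely many $d$, then selecting the best replacement for each $d$ would contradict Definition 2. So the total advantage is at most
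$$d^{2l}/R+d^{-\omega(1)}\le d^{-a}$$
for large $d$. ∎

### B.3 A secure hash from any local generator

**Proof of Lemma 4.** Let $M=\lceil d^{1/s}\rceil$, and let $G$ consist of the first $d$ output bits of $G_M$. After adding dummy arguments, we can write
$$G(\theta)_e=P_e\big(\theta(\pi_1(e)),\dots,\theta(\pi_{l-1}(e))\big),\qquad e\in[d],$$
with addresses $\pi_i(e)\in[M]$ and predicates $P_e:\Sigma^{l-1}\to\{0,1\}$.

Write a cell as $(x_1,\dots,x_{l-1},e)$, and write $x_i=Mj_i+a_i$ with $a_i\in[M]$ and $j_i\in[N]$, where $N=\lceil d/M\rceil$. Let $\operatorname{dig}$ denote the vector of base-$C$ digits. It has length $\lceil\log_CM\rceil$ for addresses and $\lceil\log_CN\rceil$ for copy numbers. Define
$$B(x_1,\dots,x_{l-1},e)=\Big(\big(\operatorname{dig}a_i-\operatorname{dig}\pi_i(e)\big)_{1\le i\le l-1},\ \big(\operatorname{dig}j_i-\operatorname{dig}j_1\big)_{2\le i\le l-1}\Big).$$
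This is an additive hash, and
$$C^n=O(M^{l-1}N^{l-2})=O(d^{l-2+1/s}).$$

Fix a class $E$. On $E$, the integers $\Delta_i=a_i-\pi_i(e)$ and $\Delta_i'=j_i-j_1$ are constant. Draw independent uniform seeds $\theta_j\in\Sigma^M$ for $j\in[N]$. For every $x_i\in[d]$, put
$$\sigma_i(x_i)=\theta_{j_i-\Delta_i'}(a_i-\Delta_i),$$
using a fixed symbol when an index is out of range. Define
$$Z_E(x_1,\dots,x_{l-1},e)=P_e\big(\sigma_1(x_1),\dots,\sigma_{l-1}(x_{l-1})\big)=\sum_{\omega\in\Sigma^{l-1}}P_e(\omega)\prod_{i=1}^{l-1}\mathbb 1[\sigma_i(x_i)=\omega_i].$$
This is a sum of $|\Sigma|^{l-1}$ outer products of $0/1$ vectors.

At a cell of $E$, the entry of $Z_E$ equals $G(\theta_{j_1})_e$. The pair $(j_1,e)$ determines the cell within $E$. So the entries on $E$ are distinct bits of $(G(\theta_j))_{j\in[N]}$. This string is pseudorandom by a hybrid over the seeds, because $d=\mathrm{poly}(M)$. ∎

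### B.4 A secure hash from random tables

The *incidence vector* of a cell is the indicator of its vertices in $\mathbb R^{ld}$. For a set of cells $F$, let $\rho(F)$ be the rank of their incidence vectors.

We will use the following count:
$$\#\{\text{sets of $t$ cells covering at most $v$ vertices}\}\le t^{lt}d^{v}. \tag{2}$$
Indeed, in each mode there are at most $t^t$ patterns of equalities among $t$ indices, and each distinct vertex has at most $d$ possible names.

**Lemma 6.** *Fix $\lambda>1$ and an integer $C\ge\max(2,2/(\lambda-1))$. There is a random additive hash with $C^n=O(d^\lambda)$ such that:*

1. *With probability $1-o(1)$, no two cells of a class differ in exactly one coordinate.*
2. *Any fixed set $F$ lies in a single class with probability at most $d^{-\lambda(\rho(F)-1)}$.*

**Proof.** Let $n_0=\lceil\lambda\log_Cd\rceil$. Draw the first $n_0$ coordinates of all the vectors $B_i(u)$ independently and uniformly from $[C]$. The probability that $C+1$ vertices of one mode receive the same vector is at most $l\,d^{C+1-\lambda C}\le l/d$.

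Append $l$ coordinates, one for each mode. In its own mode's coordinate, a vertex records its position among the vertices of that mode with the same vector, capped at $C$. Its other appended coordinates are zero. With probability $1-o(1)$ each $B_i$ is now injective, which gives part 1.

The incidence vectors lie in an affine hyperplane that avoids the origin, so their differences span a space of dimension $\rho(F)-1$. If $F$ lies in one class, each of the first $n_0$ coordinates therefore satisfies $\rho(F)-1$ independent linear equations. The free variables determine the pivot variables, so each coordinate does so with probability at most $C^{-(\rho(F)-1)}$. Independence of the coordinates gives part 2. ∎

**Proof of Lemma 5.** Apply Lemma 6 with $\lambda=\beta l+\zeta$, and put $\gamma=\zeta/(2l)$. Call a set $F$ of $t\le d^\gamma$ cells *bad* if both of the following hold:

- $F$ covers fewer than $\beta lt$ vertices, and is minimal with this property.
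- No two cells of $F$ differ in exactly one coordinate.

Every nonempty proper subset $F'$ of a bad set covers more than $l|F'|/2$ vertices, so it has a vertex that is covered exactly once. Hence no proper subset supports a linear dependency among the incidence vectors. Thus $\rho(F)\in\{t,t-1\}$. In each case we bound the expected number of bad sets of size $t$ that lie in one class.

*Case $\rho(F)=t$.* By (2), Lemma 6 and $t^{lt}\le d^{\zeta t/2}$, the expectation is at most
$$t^{lt}d^{\beta lt-\lambda(t-1)}\le d^{\lambda-\zeta t/2}.$$

*Case $\rho(F)=t-1$.* There is a dependency in which every cell of $F$ has a nonzero coefficient. So every covered vertex lies in cells of both signs, and $F$ covers at most $lt/2$ vertices.

Covering all vertices of a cell takes at least two other cells. Each sign therefore occurs at least twice, and $t\ge4$. If $l=3$, two cells of $F$ share at most one vertex, so each sign occurs at least three times and $t\ge6$. Under either hypothesis on $\beta$, it follows that $t/2\le\beta(t-1)$. The expectation is at most
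$$t^{lt}d^{lt/2-\lambda(t-2)}\le d^{\lambda+\zeta t/2-\zeta(t-1)}\le d^{\lambda-\zeta t/4}.$$

Summing over $t$ gives $o(d^\lambda)$. So we can fix a hash that satisfies part 1 of Lemma 6 and whose classes contain at most $d^\lambda$ bad sets in total. Let $X$ consist of one cell from each of them.

For every class $E$, the set $E\setminus X$ is a $(\gamma,\beta)$-expander. Otherwise a minimal violating subset would be bad and would miss $X$. Take
$$Z_E(x)=P(\sigma_1(x_1),\dots,\sigma_l(x_l))$$
as in Assumption 2. This is a sum of at most $|\Sigma|^l$ outer products of $0/1$ vectors, and it is pseudorandom on $E\setminus X$. ∎

## C Proof of Theorem 4

Let $l=3$, $\lambda=1+\zeta/2$, $\gamma=\zeta/48$ and $\Delta=\lceil32/\zeta\rceil$. Take the hash of Lemma 6, with $C$ large enough for Lemma 2 with $\eta=\zeta/4$. With probability $1-o(1)$, any two cells of a class share at most one vertex.

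**Small subsets of a class are sparse.** We claim that with probability $1-o(1)$, every nonempty subset $F$ of a class that covers $v\le d^\gamma$ vertices has a covered vertex of degree at most $\Delta$.

Suppose all degrees exceed $\Delta$. We use the design-matrix argument of Barak, Dvir, Wigderson and Yehudayoff (2011). Normalize the $v$ vertex columns of the incidence matrix of $F$, and let $\Gamma$ be their Gram matrix. A vertex of degree $g$ has $2g$ neighbours, and each corresponding entry of $\Gamma$ has square at most $1/(g\Delta)$. Hence
$$\rho(F)\ge\frac{(\operatorname{tr}\Gamma)^2}{\|\Gamma\|_F^2}\ge\frac{v}{1+2/\Delta}.$$
The cells through one vertex have independent incidence vectors, so $t=\rho(F)$ satisfies $\Delta\le t\le d^\gamma$.

Thus a class contains $t$ cells with independent incidence vectors that cover at most $(1+2/\Delta)t$ vertices. By (2) and Lemma 6, this happens with probability at most
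$$\sum_{t\ge\Delta}d^{\lambda+(3\gamma+2/\Delta-\zeta/2)t}\le\sum_{t\ge\Delta}d^{\lambda-\zeta t/4}=o(1).$$
This proves the claim. Fix a hash with both properties.

**A class has no equation of low degree.** Let $Z=\sum_{j=1}^\Delta a_j\otimes b_j\otimes c_j$, where all coordinates of the vectors are indeterminates.

The entries of $Z$ on any set $F$ as in the claim are algebraically independent. To see this, remove a vertex of degree at most $\Delta$ together with its cells. The removed entries are linear in the $\Delta$ variables of that vertex. Their coefficient matrix has at most $\Delta$ rows, and its entries are products of pairwise disjoint pairs of variables, so it has full row rank. The remaining entries do not involve that vertex. By induction the Jacobian has full row rank.

Put $t_0=\lfloor d^\gamma/3\rfloor$. Suppose a polynomial of degree at most $t_0$ in the cells of one class vanishes on $Z$. Group its monomials by the multiset of vertices that they use. Rescaling the variables of each vertex shows that every group vanishes on $Z$ separately. Each group involves at most $3t_0\le d^\gamma$ vertices, so it is zero. Therefore substituting $Z$ is injective on polynomials of degree at most $t_0$ in the cells of one class.

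**Combining the tiles.** Apply Lemma 2 with $X=\emptyset$. It gives $J=O(d^{\lambda(1+\eta)})=o(d^{1+\zeta})$ tiles.

Let $f\ne0$ have degree $D$ and vanish on all tensors of rank at most $r$. Weight each variable by the level of its tile, and let $f^*$ be the part of $f$ of highest weight. Choose a monomial of $f^*$, let $D_H$ be its degree in the cells of tile $H$, and put $p_H=\max(1,\lceil D_H/t_0\rceil)$. Let $W_H$ be a sum of $p_H$ copies of $Z$, with fresh indeterminates in every copy.

We claim that $f^*\big(\sum_HW_H|_H\big)\ne0$. First replace the variable of each cell of $H$ by a sum of $p_H$ new variables, one for each copy. Distinct monomials have disjoint expansions. The expansion of the chosen monomial contains a term of degree at most $t_0$ in each copy. So the multihomogeneous component with those degrees is nonzero.

Substituting the copies of $Z$ is injective on this component, being a tensor product of injective linear maps. The substitution also keeps different multidegrees separate. This proves the claim.

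Now let $R$ be another indeterminate, and set
$$T(R)=\sum_HR^{h(H)}\,W_H|_{Q_H}.$$
By Lemma 2, the entry of $T(R)$ at $x\in H$ is $R^{h(H)}(W_H)_x$ plus terms of lower degree in $R$. So the leading coefficient of $f(T(R))$ is the nonzero polynomial of the claim.

Some specialization of $T(R)$ is therefore not a zero of $f$, and must have rank greater than $r$. Hence
$$r<\Delta\sum_Hp_H\le\Delta\,(J+D/t_0).$$
Since $J=o(r)$, we get $D\ge rt_0/(2\Delta)\ge r\,d^{\zeta/50}$ for large $d$. ∎

## D Tools

### D.1 Sign patterns and zero patterns

**Lemma 7** (Warren, 1968; Rónyai, Babai and Ganapathy, 2001). *Let $f_1,\dots,f_D$ have degree at most $l$ in $p\le D$ variables. Over $\mathbb R$, they take at most $(4elD/p)^p$ sign patterns in $\{\pm1\}^D$. Over any field, they have at most $\binom{lD+p}{p}\le(4elD/p)^p$ zero patterns.*

### D.2 Identity testing

**Lemma 8** (Schwartz–Zippel lemma; Schönhage, 1979). *If the coordinates of a point are independent and uniform on sets of size at least $q$, then a nonzero polynomial $f$ vanishes there with probability at most $\deg(f)/q$. Whether a division-free arithmetic circuit with integer inputs and constants evaluates to zero can be decided in randomized polynomial time.*
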